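# The Order of Convergence of Viscosity Iterations for Linear Quasi-Variational Inclusion and Fixed Point Problems as a Function of the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Rao's viscosity iterations for a quasi-variational inclusion and a fixed point problem have the same limit for all step sizes $\lambda\in(0,2\alpha)$. For linear problems and constant step sizes, we determine exactly how the order of convergence $\gamma(\lambda)$ can depend on $\lambda$. A function $\gamma$ with values in $[0,1]$ occurs if and only if all the sets $\{\gamma>c\}$ are $F_\sigma$ and $\sup\gamma\le2\inf\gamma$. If the two operators of the inclusion are self-adjoint, the second condition is replaced by an alternative: either $\gamma$ is a constant below $1/2$, or it majorizes a superharmonic function $h\ge1/2$ on the disc with diameter $(0,2\alpha)$ and equals $h$ off a polar set. In particular, the order can be $1$ at every rational step size and $1/2$ at every irrational one. The results hold for the implicit iteration and, for slowly decreasing weights, for the explicit one.

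**Keywords** variational inclusion; viscosity approximation method; order of convergence; step size; superharmonic function; polar set.

**MR Subject Classification** 47H09; 47J25; 31A05

## 1. Introduction

Let $H$ be a real Hilbert space. We write $I$ for the identity and $F(T)$ for the set of fixed points of a mapping $T$. Let $S:H\to H$ be nonexpansive, $A:H\to H$ be $\alpha$-inverse-strongly-monotone, and $M:H\to2^H$ be maximal monotone with resolvents $J_\lambda=(I+\lambda M)^{-1}$. The problem is to find $x\in H$ with
$$x=Sx\quad\text{and}\quad 0\in Ax+Mx.\tag{1.1}$$
Its solution set $\Omega$ is assumed nonempty.

In 2008, Zhang, Lee and Chan [1] solved (1.1) by an anchored iteration of the mapping
$$G_\lambda=SJ_\lambda(I-\lambda A).$$
In 2010, Rao [2] replaced the anchor by a contraction $f$ with constant $\beta<1$. He studied the implicit iteration
$$x_t=tf(x_t)+(1-t)G_\lambda x_t,\qquad t\to0^+,\tag{1.2}$$
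and an explicit iteration which, for a constant step size, reads
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)G_\lambda x_n,\qquad n\ge0.\tag{1.3}$$
For $0<\lambda<2\alpha$ and suitable weights $\alpha_n$, both converge strongly to the unique point $p$ with $p=P_\Omega f(p)$, where $P_\Omega$ is the metric projection. The endpoint $\lambda=2\alpha$ is admitted in [2] but has to be excluded. Indeed, for $H=\mathbb R$, $A=I$, $M=0$, $S=-I$, $f\equiv1$ and $\lambda=2$, we get $x_t=1$ although $\Omega=\{0\}$.

Neither $F(G_\lambda)$ nor $p$ depends on $\lambda\in(0,2\alpha)$. It is natural to ask whether Rao's theorems can be strengthened to say that the speed of convergence is also essentially independent of $\lambda$.

Several kinds of rates are known for a fixed mapping. Butzer and Westphal [3] studied rates and saturation for the ergodic means of a linear operator. Sabach and Shtern [4] bounded the residual of the viscosity method by $O(1/n)$. Barros, Guigues, Behling and Santos [5] bounded the distance to the limit of Halpern iterations under Hölder error bounds. For cyclic projections onto subspaces, Badea and Seifert [6] obtained polynomial rates from ranges of fractional powers. Reich and Zalas [7] obtained the sharp order $1/2$ for starting points in the sum of the orthogonal complements.

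The closest classification known to us in which a parameter varies is that of Komisarski and Paszkiewicz [8]. They described, in terms of $F_\sigma$ sets, the relaxation parameters for which a composition of relaxed projections has a fixed point. That question is trivial when a common solution exists, as it does here.

In this paper we consider the order
$$\gamma(\lambda)=\sup\{c:\|x_t-p\|=O(t^c)\text{ as }t\to0^+\},\qquad0<\lambda<2\alpha.\tag{1.4}$$
We assume that $S$, $A$ and $M$ are linear and that $f(p)\ne p$, and we find all the functions $\gamma$ that can occur.

Theorem 3.4 shows that a change of step size can at worst halve the order, and that the only other restriction is an $F_\sigma$ condition. Theorem 3.5 treats self-adjoint $A$ and $M$. In that case an order below $1/2$ is the same for all step sizes, while orders above $1/2$ are governed by potential theory in a disc of complex step sizes. Both theorems prescribe $\gamma$ exactly at every step size. As a consequence, in the self-adjoint case, order $1$ on a compact set $E$ forces order at least $(1+\omega_E(\lambda))/2$ elsewhere, where $\omega_E$ is the harmonic measure of $E$. This bound is attained.

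## 2. Preliminaries

Recall that $A$ is $\alpha$-inverse-strongly-monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. Replacing $(A,M,\lambda)$ by $(\alpha A,\alpha M,\lambda/\alpha)$ does not change $G_\lambda$. Hence we take $\alpha=1$ from now on and put
$$\Delta=\{\lambda\in\mathbb C:|\lambda-1|<1\}.$$
Every $J_\lambda$ is $1$-inverse-strongly-monotone, and $I-\lambda A$ and $G_\lambda$ are nonexpansive for $0<\lambda<2$. In our examples, a complex Hilbert space is regarded as a real one with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

**Definition 2.1** *The data $(S,A,M,f)$ form a linear problem if $S$ and $A$ are linear, the graph of $M$ is a linear subspace, and*
$$u:=f(p)-p\ne0.$$
*The contraction $f$, with constant $\beta\in[0,1)$, may be nonlinear. The problem is symmetric if, in addition, $A$ and $J_1$ are self-adjoint. The function (1.4) is the order function of the problem.*

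If $u=0$, then $x_t=p$ for all $t$, so only a trivial case is excluded. The resolvent $J_1$ is self-adjoint when, for example, $M$ is a nonnegative self-adjoint operator or the normal cone of a closed subspace. No symmetry is required of $S$.

**Proposition 2.2** *In a linear problem, $A^*$ and $J_\lambda^*$ are $1$-inverse-strongly-monotone, the resolvents commute, and*
$$J_\mu-J_\lambda=(1-\mu/\lambda)J_\mu(I-J_\lambda),\qquad\lambda,\mu>0.\tag{2.1}$$
*The same identity holds for the adjoint resolvents.*

**Proof** A linear mapping $B$ is $1$-inverse-strongly-monotone exactly when $\|I-2B\|\le1$, and this condition passes to $B^*$. Formula (2.1) is the resolvent identity. It can be written as $(\lambda-\mu)J_\mu J_\lambda=\lambda J_\lambda-\mu J_\mu$, so the resolvents commute. Taking adjoints gives the last assertion. □

**Proposition 2.3** *Let $G$ be linear and nonexpansive on a real or complex Hilbert space. Put $L=I-G$ and $R_\tau=\tau(\tau I+L)^{-1}$. For $\tau,\tau'>0$ and every vector $u$:*

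*(1) $\|R_\tau\|\le1$, $\|R_\tau L\|\le\tau$ and $\|R_\tau u\|\ge\tau\|u\|/(\tau+2)$;*

*(2) $\operatorname{Re}\langle R_\tau u,u\rangle\ge\max\{\|R_\tau u\|^2,\|R_\tau^*u\|^2\}$;*

*(3) $R_{\tau'}=\big(\frac{\tau'}\tau I+(1-\frac{\tau'}\tau)R_{\tau'}\big)R_\tau$;*

*(4) $\|R_\tau u\|$ is nondecreasing in $\tau$, and $\|R_{\tau'}u-R_\tau u\|\le|1-\tau'/\tau|\,\|R_\tau u\|$.*

**Proof** The operators $L$ and $L^*$ are monotone. This gives (2), $\|R_\tau\|\le1$ and $\|I-R_\tau\|\le1$. Now (1) follows from $R_\tau L=\tau(I-R_\tau)$ and $\|L\|\le2$. Assertion (3) is the resolvent identity, and it implies (4). □

A subset of $\mathbb C$ is *polar* if its outer logarithmic capacity is zero. Countable sets are polar, and a polar set contains no interval.

**Lemma 2.4** (Brelot–Cartan; see [9, Section 3.4]) *Let $v_k$ be subharmonic on $\Delta$ and uniformly bounded above, and suppose that $v=\limsup_kv_k$ is bounded. Then the upper semicontinuous regularization of $v$ is subharmonic and equals $v$ off a polar set.*

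**Lemma 2.5** (Evans; see [9, Section 5.5]) *Every nonempty compact polar set $E$ carries a probability measure $\nu$ such that $\int\log|\lambda-\zeta|\,d\nu(\zeta)=-\infty$ for all $\lambda\in E$.*

The next lemma is classical in the theory of Baire functions, and the one after it is a variant of Bremermann's approximation theorem [10]. We prove both in the forms that we need.

**Lemma 2.6** *Let $\sigma:(0,2)\to[a,b]$, where $a<b$, and suppose that $\{\sigma>c\}$ is $F_\sigma$ for every $c$. Then there are continuous functions $g_j:[0,2]\to[a,b]$ with $\liminf_jg_j=\sigma$ on $(0,2)$.*

**Proof** We may take $[a,b]=[0,1]$. For every rational $c\in[0,1)$, write $\{\sigma>c\}$ as a countable union of compact sets $D$. Enumerate the resulting pairs as $(c_i,D_i)$. The functions $s_m=\max_{i\le m}c_i\mathbf 1_{D_i}$ are upper semicontinuous, are less than $1$, and increase to $\sigma$.

Fix a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,1]$ and vanishes off $[1/4,2]$. For $1\le l\le m$, let $O_{m,l}$ be the open set $\{s_m<l/m\}\subset(0,2)$. For $n\ge0$ put
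$$g_{m,l,n}(\lambda)=1-(1-l/m)\,\chi\big(2^n\operatorname{dist}(\lambda,\mathbb R\setminus O_{m,l})\big).$$
Then $g_{m,l,n}\ge s_m$. For fixed $\lambda\in(0,2)$ and $m$, all but finitely many of the numbers $g_{m,l,n}(\lambda)$ equal $1$, and at least one of them is at most $s_m(\lambda)+1/m$. Hence any enumeration of this family has lower limit $\sigma$. □

Let $\mathcal P$ be the class of functions that are finite, continuous, nonnegative and superharmonic on a neighbourhood of $\overline\Delta$.

**Lemma 2.7** *Let $v\in\mathcal P$ and $\varepsilon>0$. There are arbitrarily large integers $m$ for which some holomorphic function $\varphi$ on $\Delta$ satisfies $|\varphi|\le1$ and*
$$\Big|\frac1m\log_2\frac1{|\varphi(\lambda)|}-v(\lambda)\Big|<\varepsilon,\qquad0<\lambda<2.$$

**Proof** After mollification we may assume that $v$ is smooth. Let $B_\zeta$ map $\Delta$ conformally onto the unit disc with $B_\zeta(\zeta)=0$, and put $g(\lambda,\zeta)=-\log_2|B_\zeta(\lambda)|$. Green's formula gives
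$$v(\lambda)=\operatorname{Re}\Phi(\lambda)+\int_\Delta g(\lambda,\zeta)\rho(\zeta)\,d\zeta,$$
where $\Phi$ is holomorphic, $\operatorname{Re}\Phi\ge0$, $\rho\ge0$ is bounded, and $d\zeta$ is area measure.

Since $0\le g(\lambda,\zeta)\le\log_2(2/|\lambda-\zeta|)$, the strip $|\operatorname{Im}\zeta|<\eta$ contributes uniformly little to the integral when $\eta$ is small. For $\lambda\in(0,2)$ and $\zeta$ outside this strip, $g$ is uniformly continuous. Riemann sums with rational weights therefore approximate the integral, uniformly on $(0,2)$, by a finite sum $m^{-1}\sum_ig(\lambda,\zeta_i)$, with repetitions allowed.

Take $\varphi=2^{-m\Phi}\prod_iB_{\zeta_i}$. The pair $(m,\varphi)$ may be replaced by $(km,\varphi^k)$ for any integer $k\ge1$. □

## 3. Main results

For a linear problem we write $L_\lambda=I-G_\lambda$ and $R_\tau(\lambda)=\tau(\tau I+L_\lambda)^{-1}$, omitting $\lambda$ when it is fixed. We begin with three lemmas. The first shows that $\gamma$ also governs the explicit iteration.

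**Lemma 3.1** *Consider a linear problem and $\lambda\in(0,2)$.*

*(1) We have*
$$\gamma(\lambda)=\sup\{c:\|R_\tau u\|=O(\tau^c)\}=\liminf_{k\to\infty}\Big(-\frac1k\log_2\|R_{2^{-k}}u\|\Big)\in[0,1].\tag{3.1}$$

*(2) Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, and*
$$0\le\alpha_{n+1}^{-1}-\alpha_n^{-1}\le1-\beta\quad\text{for all large }n.\tag{3.2}$$
*Then, for every $x_0$, the sequence (1.3) satisfies $\sup\{c:\|x_n-p\|=O(\alpha_n^c)\}=\gamma(\lambda)$.*

Condition (3.2) holds for $\alpha_n=1/((1-\beta)n+2)$ and for $\alpha_n=(n+2)^{-a}$ with $0<a<1$.

**Proof** Since $G_\lambda$ is linear and fixes $p$, a translation allows us to assume that $p=0$ and $u=f(0)$.

(1) With $\tau=t/(1-t)$, equation (1.2) reads $x_t=R_\tau f(x_t)$. Hence $\|x_t-R_\tau u\|\le\beta\|x_t\|$, and
$$(1-\beta)\|x_t\|\le\|R_\tau u\|\le(1+\beta)\|x_t\|.$$
Now (3.1) follows from Proposition 2.3(1) and (4).

(2) Suppose first that $\|R_\tau u\|=O(\tau^c)$ with $0\le c<1$. Put $\kappa=1-\beta$, $\tau_n=\alpha_n/(1-\alpha_n)$ and $w_n=R_{\tau_n}u$. Then $w_n=\alpha_nu+(1-\alpha_n)G_\lambda w_n$, so
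$$\|x_{n+1}-w_n\|\le(1-\kappa\alpha_n)\|x_n-w_n\|+\alpha_n\|w_n\|.$$
By (3.2), $0\le1-\tau_{n+1}/\tau_n\le\tau_{n+1}$ for large $n$. Proposition 2.3(4) therefore gives
$$\|x_{n+1}-w_{n+1}\|\le(1-\kappa\alpha_n)\|x_n-w_n\|+C\alpha_n^{1+c}.$$
Moreover, $\alpha_{n+1}^c\ge\alpha_n^c(1+\kappa\alpha_n)^{-c}\ge\alpha_n^c(1-c\kappa\alpha_n)$. By induction, $\|x_n-w_n\|\le D\alpha_n^c$ for a sufficiently large $D\ge C/((1-c)\kappa)$. Thus $\|x_n\|=O(\alpha_n^c)$.

Conversely, suppose that $\|x_n\|=O(\alpha_n^c)$ with $c>0$. Let $N$ be large and $m=\lceil1/\alpha_N\rceil$. For $N\le n<N+m$ we have $\alpha_N/2\le\alpha_n\le\alpha_N$, so the sum $s$ of these weights lies in $[1/2,2]$. Summing (1.3) over these indices gives
$$su=x_{N+m}-x_N+\sum\alpha_n\big(x_n+u-f(x_n)\big)+L\sum(1-\alpha_n)x_n.$$
Apply $R_{\alpha_N}$ and use Proposition 2.3(1). We obtain $\|R_{\alpha_N}u\|=O(\alpha_N^c)$. Since $\alpha_{N+1}/\alpha_N\to1$, monotonicity in $\tau$ yields $\|R_\tau u\|=O(\tau^c)$. □

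**Lemma 3.2** *Fix a linear problem and $\lambda\in(0,2)$. Suppose that $u=Lw+\sum_{j\ge1}u_j$, where the $u_j$ lie in mutually orthogonal closed subspaces invariant under $L$. Suppose also that*
$$C_j^{-1}\varepsilon_j\min\{1,\tau/d_j\}\le\|R_\tau u_j\|\le C_j\varepsilon_j\min\{1,\tau/d_j\},\qquad\tau>0,$$
*where $0<\varepsilon_j\le1$, $0<d_j\le2^{-j}$, $C_j\ge1$ and $\log C_j/\log d_j\to0$. Then*
$$\gamma(\lambda)=\min\{1,\ell\},\qquad\ell=\liminf_{j\to\infty}\frac{\log\varepsilon_j}{\log d_j}.$$

**Proof** The vectors $R_\tau u_j$ are orthogonal, and $\|R_\tau Lw\|\le\tau\|w\|$. Hence $\|R_{d_j}u\|\ge\varepsilon_j/C_j-d_j\|w\|$. This gives $\gamma(\lambda)\le\ell$ when $\ell<1$.

If $0<c<c'<\min\{1,\ell\}$, then $C_j\varepsilon_j\le Cd_j^{c'}$ for some $C$. Since $\min\{1,\tau/d_j\}\le(\tau/d_j)^c$,
$$\|R_\tau u\|\le\tau\|w\|+C\tau^c\sum_jd_j^{c'-c}=O(\tau^c).$$
Together with $0\le\gamma\le1$, this proves the lemma. □

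The third lemma constructs a problem whose time scale is a nearly prescribed function of the step size.

**Lemma 3.3** *Let $s:[0,2]\to[0,1]$ be continuous and $\varepsilon>0$. There are a function $\tilde s:[0,2]\to[0,1]$ with $|\tilde s-s|\le\varepsilon$ and a constant $C\ge1$ with the following property. For every $\delta\in(0,1/2]$, some separable Hilbert space carries a linear $S$ with $\|S\|<1$, a linear $1$-inverse-strongly-monotone $A$, and a unit vector $e$ such that, with $M=0$,*
$$C^{-1}\le\frac{\|R_\tau(\lambda)e\|}{\min\{1,\tau/\delta^{1+\tilde s(\lambda)}\}}\le C,\qquad\tau>0,\quad0<\lambda<2.$$

**Proof** First, we encode $s$ in a bounded holomorphic function. Extend $s$ continuously to $\mathbb R$, constant on each side of $[0,2]$. Let $\Phi$ be holomorphic in the upper half-plane, with real part equal to the Poisson integral of $s$. For small $\eta>0$, the function $\tilde s(\lambda)=\operatorname{Re}\Phi(\lambda+i\eta)$ is within $\varepsilon$ of $s$, and it takes values in $[0,1]$.

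Choose $r\ge1$ with $2r\eta>4+\eta^2$, and put
$$z_\lambda=\frac{\lambda+i\eta}r-i,\qquad\theta=\max_{0\le\lambda\le2}|z_\lambda|<1.$$
None of these choices depends on $\delta$. On the unit disc define
$$\varphi(z)=\delta^{\Phi(r(z+i))}=\sum_{k\ge0}a_kz^k.$$
Then $|\varphi|\le1$, so $\sum|a_k|^2\le1$. Also $|\varphi(z_\lambda)|=\delta^{\tilde s(\lambda)}$.

Secondly, we define the operators. On the complex space $\ell^2$ of sequences $x=(x_0,x_1,\dots)$, let
$$N_\lambda x=\frac13\Big(\sum_ka_kx_k,\ x_1-z_\lambda x_0,\ x_2-z_\lambda x_1,\ \dots\Big).$$
On $\ell^2\oplus\ell^2$, let $K_\lambda(x,y)=(-N_\lambda^*y,N_\lambda x)$ and $e=((1,0,0,\dots),0)$. For real $\lambda$ we have $K_\lambda=K+\lambda K'$, where $K$ and $K'$ are skew-adjoint and have norm at most $1$. Put
$$S=(1-2\delta^2)I-\delta K,\qquad A=2\delta^2I+\delta K'.$$
Since $\delta\le1/2$,
$$\|S\|^2\le(1-2\delta^2)^2+\delta^2\le(1-\delta^2)^2,\qquad\|Av\|^2\le(4\delta^4+\delta^2)\|v\|^2\le\operatorname{Re}\langle Av,v\rangle.$$
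So $S$ and $A$ are admissible.

Next, we compare $L_\lambda$ with $\delta K_\lambda$. We have $L_\lambda=(I-S)+\lambda A-\lambda(I-S)A$ and $\|I-S\|,\|A\|\le2\delta$. Hence
$$\|L_\lambda-\delta^2I-\delta K_\lambda\|\le13\delta^2.$$
Both $X=\tau I+L_\lambda$ and $Y=(\tau+\delta^2)I+\delta K_\lambda$ have inverses of norm at most $\delta^{-2}$. The identity $X^{-1}=Y^{-1}+X^{-1}(Y-X)Y^{-1}$, and the same identity with $X$ and $Y$ exchanged, give
$$\tfrac1{14}\|Y^{-1}e\|\le\|X^{-1}e\|\le14\|Y^{-1}e\|.\tag{3.3}$$

Finally, we estimate $Y^{-1}e$. Put $\rho=(\tau+\delta^2)/\delta$ and $z=z_\lambda$. Since $K_\lambda$ is skew-adjoint and $-K_\lambda^2=N_\lambda^*N_\lambda\oplus N_\lambda N_\lambda^*$,
$$\delta^2\|Y^{-1}e\|^2=\langle(\rho^2I-K_\lambda^2)^{-1}e,e\rangle=\sup_{x\ne0}\frac{|x_0|^2}{\rho^2\|x\|^2+\|N_\lambda x\|^2}.\tag{3.4}$$
The choice $x=(z^k)_{k\ge0}$ shows that (3.4) is at least $(1-\theta^2)/(\rho^2+|\varphi(z)|^2)$.

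For arbitrary $x$, put $x'=x-x_0(z^k)_{k\ge0}$. Then $x'_0=0$ and $x'_{k+1}-zx'_k=x_{k+1}-zx_k$, so $\|x'\|\le3\|N_\lambda x\|/(1-\theta)$. Therefore
$$|x_0\varphi(z)|\le\Big|\sum_ka_kx_k\Big|+\|x'\|\le\frac6{1-\theta}\|N_\lambda x\|.$$
Thus (3.4) is at most $36(1-\theta)^{-2}/(\rho^2+|\varphi(z)|^2)$.

By (3.3), $\|R_\tau(\lambda)e\|$ is comparable to $\tau/(\tau+\delta^2+\delta^{1+\tilde s(\lambda)})$, with constants depending only on $\theta$. Since $\delta^2\le\delta^{1+\tilde s(\lambda)}$, the lemma follows. □

We can now classify the order functions of linear problems.

**Theorem 3.4** *A function $\gamma:(0,2)\to[0,1]$ is the order function of a linear problem if and only if*

*(i) $\{\lambda:\gamma(\lambda)>c\}$ is an $F_\sigma$ set for every $c$;*

*(ii) $\gamma(\lambda)\ge\gamma(\mu)/2$ for all $\lambda,\mu\in(0,2)$.*

*The problem can be chosen with $H$ separable, $M=0$ and $f$ constant.*

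**Proof** First, we prove that (i) is necessary. By (2.1), $L_\lambda$ is norm continuous in $\lambda$. By (3.1), $\{\gamma>c\}$ is the union, over rational $c'>c$ and integers $m\ge1$, of the relatively closed sets
$$\{\lambda:\|R_{2^{-k}}(\lambda)u\|\le2^{-c'k}\text{ for all }k\ge m\}.$$

Secondly, we prove that (ii) is necessary. Fix $\lambda$ and $\mu$. We claim that, for some $C$,
$$\|L_\mu^*x\|\le C\langle L_\lambda x,x\rangle^{1/2},\qquad x\in H.\tag{3.5}$$
Indeed, put $y=S^*x$ and $v=J_\lambda^*y$, so that $G_\lambda^*x=v-\lambda A^*v$. By Proposition 2.2,
$$\begin{aligned}2\langle L_\lambda x,x\rangle&=\|L_\lambda^*x\|^2+\|x\|^2-\|G_\lambda^*x\|^2\\&\ge\|L_\lambda^*x\|^2+\|y-v\|^2+\lambda(2-\lambda)\|A^*v\|^2.\end{aligned}$$
Also $G_\mu^*x-G_\lambda^*x=(I-\mu A^*)(J_\mu^*y-v)+(\lambda-\mu)A^*v$. The adjoint form of (2.1) then gives
$$\|L_\mu^*x\|\le\|L_\lambda^*x\|+|1-\mu/\lambda|\,\|y-v\|+|\lambda-\mu|\,\|A^*v\|.$$
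These two estimates prove (3.5).

Now take $x=R_{\tau^2}(\lambda)u$ and $w=R_\tau(\mu)u$. Then $x+\tau^{-2}L_\lambda x=u=w+\tau^{-1}L_\mu w$. Taking the inner product with $x$ and using (3.5), we get
$$\|x\|^2+\tau^{-2}\langle L_\lambda x,x\rangle\le\|w\|\big(\|x\|+C\tau^{-1}\langle L_\lambda x,x\rangle^{1/2}\big).$$
By the Cauchy–Schwarz inequality,
$$\|R_{\tau^2}(\lambda)u\|\le\sqrt{1+C^2}\,\|R_\tau(\mu)u\|,$$
and (ii) follows from (3.1).

Finally, suppose that (i) and (ii) hold, and put $b=\sup\gamma$. In the problems below, $F(S)=\{0\}$, $M=0$ and $f\equiv u$, so that $p=0$.

If $b=0$, take an orthonormal basis $(e_j)_{j\ge1}$ and put $A=0$, $Se_j=(1-2^{-j})e_j$ and $u=\sum e_j/j$. Lemma 3.2 gives order $0$ at every step size.

If $b>0$, then $\gamma$ takes values in $[b/2,b]$. By Lemma 2.6, $\gamma=\liminf g_j$ for continuous functions $g_j:[0,2]\to[b/2,b]$. Apply Lemma 3.3 to $s_j=b/g_j-1$ with $\varepsilon=1/j$, obtaining $\tilde s_j$ and $C_j$. Then put $\delta_j=(2C_j)^{-j}$, and let $S_j,A_j,e_j$ be the corresponding data. On the orthogonal sum of the spaces, define
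$$S=\bigoplus_jS_j,\qquad A=\bigoplus_jA_j,\qquad u=\sum_j\delta_j^{\,b}e_j.$$
For each $\lambda$, Lemma 3.2 applies with $w=0$, $\varepsilon_j=\delta_j^{\,b}$ and $d_j=\delta_j^{1+\tilde s_j(\lambda)}$. The order at $\lambda$ is therefore
$$\liminf_j\frac b{1+\tilde s_j(\lambda)}=\liminf_jg_j(\lambda)=\gamma(\lambda).\qquad\square$$

Symmetric problems are more rigid.

**Theorem 3.5** *A function $\gamma:(0,2)\to[0,1]$ is the order function of a symmetric linear problem if and only if one of the following holds.*

*(a) $\gamma$ is a constant less than $1/2$.*

*(b) Every set $\{\gamma>c\}$ is $F_\sigma$, and there is a superharmonic function $h:\Delta\to[1/2,1]$ such that $\gamma\ge h$ on $(0,2)$, with equality off a polar set.*

*Moreover, all these functions occur for one fixed triple $(S,A,M)$ on a separable space, in which $A$ is an orthogonal projection and $M=0$. Only the constant mapping $f$ has to be varied.*

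**Proof** *Necessity.* First, we pass to complex step sizes. On the complexification of $H$, the operators $A$ and $J_1$ are self-adjoint with spectra in $[0,1]$. By (2.1),
$$J_\lambda=J_1\big(J_1+\lambda(I-J_1)\big)^{-1}.$$
For $\lambda\in\Delta$ and $a\in[0,1]$, the real part of $a+\lambda(1-a)$ is positive and at least $a$, and $|1-\lambda a|\le1$. By the spectral theorem, $G_\lambda$ extends holomorphically to $\Delta$ with $\|G_\lambda\|\le1$. So $R_\tau(\lambda)$ is holomorphic on $\Delta$, and (3.1) extends $\gamma$ to a function from $\Delta$ to $[0,1]$.

Next, we claim that $\min\{\gamma,1/2\}$ is constant on $\Delta$. Indeed,
$$q_\tau(\lambda)=\operatorname{Re}\langle R_\tau(\lambda)u,u\rangle$$
is a positive harmonic function. Proposition 2.3(3) gives $R_\tau=\frac12(I+R_\tau)R_{2\tau}$. With Proposition 2.3(2), this yields
$$q_\tau\le\tfrac12q_{2\tau}+\tfrac12\|R_{2\tau}u\|\,q_\tau^{1/2}.$$
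Let $\mu\in\Delta$ and $0<c<\min\{\gamma(\mu),1/2\}$. The numbers $Q_k=4^{ck}q_{2^{-k}}(\mu)$ satisfy
$$Q_k\le2^{2c-1}Q_{k-1}+CQ_k^{1/2}.$$
Whenever $Q_k\ge Q_{k-1}$, it follows that $Q_k^{1/2}\le C/(1-2^{2c-1})$. Hence $(Q_k)$ is bounded. For any $\lambda\in\Delta$, Harnack's inequality gives a constant $C'$, independent of $k$, such that
$$\|R_{2^{-k}}(\lambda)u\|^2\le q_{2^{-k}}(\lambda)\le C'q_{2^{-k}}(\mu)=O(4^{-ck}).$$
Thus $\gamma(\lambda)\ge c$, and the claim follows.

If (a) fails, then $\gamma\ge1/2$ throughout $\Delta$. The functions $k^{-1}\log_2\|R_{2^{-k}}(\lambda)u\|$ are subharmonic and uniformly bounded above, and their upper limit is $-\gamma$. By Lemma 2.4, the lower semicontinuous regularization $h$ of $\gamma$ on $\Delta$ has the properties required in (b). The $F_\sigma$ condition was proved in Theorem 3.4.

*Sufficiency.* First, we define the fixed triple. Let $H=\bigoplus_{k\ge1}H_k$ with $H_k=\mathbb C\oplus\ell^2$, and let $e_k=(1,0)\in H_k$. Write $V(\xi_0,\xi_1,\dots)=(\xi_1,\xi_2,\dots)$. Take $M=0$, and on $H_k$ put
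$$S(y,\xi)=\big((1-4^{-k})y+2^{-k}\xi_0,\ V\xi\big),\qquad A(y,\xi)=\big(0,(0,\xi_1,\xi_2,\dots)\big).$$
Then $A$ is an orthogonal projection. The mapping $S$ is nonexpansive because $(1-4^{-k})^2+4^{-k}\le1$, and $F(S)=\{0\}$. Thus $p=0$ for every constant mapping $f\equiv u$. On $H_k$,
$$L_\lambda(y,\xi)=\big(4^{-k}y-2^{-k}\xi_0,\ \xi-(1-\lambda)V\xi\big),\qquad R_\tau(\lambda)e_k=\frac\tau{\tau+4^{-k}}\,e_k.\tag{3.6}$$
For $0\le c<1/2$, Lemma 3.2 shows that $u=\sum k^{-1}4^{-ck}e_k$ has constant order $c$. This settles (a).

Now assume (b), and put $\sigma=2\gamma-1$ and $h_0=2h-1$. We claim that there are $v_j\in\mathcal P$ with
$$\liminf_{j\to\infty}v_j(\lambda)=\sigma(\lambda)\quad\text{for every }\lambda\in(0,2).\tag{3.7}$$

To prove this, let $r_j=1/(j+2)$ for $j\ge1$. Let $h_j(\lambda)$ be the mean of $h_0$ over the disc with centre $1+(1-2r_j)(\lambda-1)$ and radius $r_j$. Then $h_j\in\mathcal P$. Fix $\lambda\in\Delta$. Lower semicontinuity and the mean value inequality imply that the mean of $|h_0-h_0(\lambda)|$ over the disc with centre $\lambda$ and radius $3r_j$ tends to zero. The averaging disc lies in this disc and has one ninth of its area. Hence $h_j(\lambda)\to h_0(\lambda)$.

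It remains to raise $h_j$ on the exceptional set
$$E=\{\sigma>h_0\}=\bigcup_{c\in\mathbb Q}\big(\{\sigma>c\}\cap\{h_0\le c\}\big).$$
This set is polar and $F_\sigma$, so it is an increasing union of compact polar sets $E_j\subset(0,2)$. By Lemma 2.6, choose continuous $g_j:[0,2]\to[0,1]$ with $\liminf g_j=\sigma$.

Fix $j$ and put $\psi=\max\{g_j-h_j,0\}$. Since $E_j$ contains no interval, we can divide $[0,2]$ into finitely many closed intervals $T_i$, with endpoints outside $E_j$, on each of which $\psi$ oscillates by at most $1/j$. Let $c_i=\min_{T_i}\psi$. For each $i$ with $E_j\cap T_i\ne\emptyset$, let $\nu_i$ be the measure that Lemma 2.5 gives for this set, and put
$$U_i(\lambda)=\int\log\frac3{|\lambda-\zeta|}\,d\nu_i(\zeta).$$
The function $U_i$ is positive and superharmonic for $|\lambda-1|<2$. It equals $+\infty$ on $E_j\cap T_i$ and is harmonic elsewhere. In particular, it is continuous as a function with values in $(0,+\infty]$, and it is bounded on $[0,2]$ outside the interior of $T_i$. For sufficiently small $\eta>0$, the function
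$$v_j=h_j+\sum_i\min\{c_i,\eta U_i\}$$
therefore belongs to $\mathcal P$ and satisfies
$$h_j\le v_j\le\max\{g_j,h_j\}+1/j\ \text{ on }[0,2],\qquad v_j\ge g_j-1/j\ \text{ on }E_j.$$
Since $h_j\to h_0\le\sigma$, the upper estimate gives $\liminf v_j\le\sigma$. The two lower estimates give the reverse inequality off $E$ and on $E$, respectively. This proves (3.7).

Finally, we construct $u$. Apply Lemma 2.7 to $v_j$ with $\varepsilon=1/j$, obtaining functions $\varphi_j$ and strictly increasing integers $m_j$. Write
$$\varphi_j(\lambda)=\sum_{n\ge0}a^{(j)}_n(1-\lambda)^n.$$
Then $0<\|a^{(j)}\|_{\ell^2}\le1$. Let $u$ have the component $j^{-1}(0,a^{(j)})$ in $H_{m_j}$, and let its other components be zero.

Fix $\lambda\in(0,2)$ and put $\xi^{(j)}=(I-(1-\lambda)V)^{-1}a^{(j)}$. Then $\xi_0^{(j)}=\varphi_j(\lambda)$ and $\|\xi^{(j)}\|\le1/(1-|1-\lambda|)$. So there is a vector $w\in H$ with components $j^{-1}(0,\xi^{(j)})$ in $H_{m_j}$ and zero elsewhere. By (3.6),
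$$u=L_\lambda w+\sum_jj^{-1}2^{-m_j}\varphi_j(\lambda)\,e_{m_j}.$$
Lemma 3.2 applies with $C_j=2$, $d_j=4^{-m_j}$ and $\varepsilon_j=j^{-1}2^{-m_j}|\varphi_j(\lambda)|$. Since $m_j\ge j$,
$$\frac{\log\varepsilon_j}{\log d_j}=\frac{1+v_j(\lambda)}2+o(1).$$
By (3.7), the order at $\lambda$ is $(1+\sigma(\lambda))/2=\gamma(\lambda)$. □

**Corollary 3.6** *There is a symmetric linear problem with constant $f$ whose order is $1$ at every rational step size in $(0,2)$ and $1/2$ at every irrational one. For this problem, let $(x_n)$ be given by (1.3) with $\alpha_n=1/(n+2)$ and any $x_0$.*

*(1) If $\lambda$ is rational, then $\|x_n-p\|=O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*(2) If $\lambda$ is irrational, then $\limsup_nn^{1/2+\varepsilon}\|x_n-p\|=\infty$ for every $\varepsilon>0$.*

*No linear problem has order $1$ at every irrational step size and $1/2$ at every rational one.*

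**Proof** The rationals form a polar $F_\sigma$ set. Apply Theorem 3.5(b) with $h\equiv1/2$, and Lemma 3.1(2) with $\beta=0$. The last assertion follows from Theorem 3.4(i), since the irrationals in $(0,2)$ do not form an $F_\sigma$ set. □

For $E\subset(0,2)$, let $\omega_E$ be the smallest nonnegative superharmonic function on $\Delta$ that is at least $1$ on $E$ apart from a polar set. It exists and is the balayage of the constant $1$ onto $E$ [11, Chapter 5]. We have $0\le\omega_E\le1$. If $E$ is polar, then $\omega_E\equiv0$, and otherwise $\omega_E>0$ everywhere. For compact $E$ and $\lambda\notin E$, $\omega_E(\lambda)$ is the harmonic measure of $E$ in $\Delta\setminus E$ seen from $\lambda$.

**Corollary 3.7** *Let $E\subset(0,2)$ be a nonempty $F_\sigma$ set, and consider the problems whose order is $1$ at every point of $E$.*

*(1) Every such linear problem satisfies $\gamma(\lambda)\ge1/2$ for all $\lambda\in(0,2)$.*

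*(2) Every such symmetric linear problem satisfies*
$$\gamma(\lambda)\ge\frac{1+\omega_E(\lambda)}2,\qquad0<\lambda<2.$$

*In each class, a single problem attains equality at all $\lambda\notin E$.*

**Proof** Assertion (1) follows from Theorem 3.4(ii). Theorem 3.4 also shows that $(1+\mathbf 1_E)/2$ is an order function.

In (2), alternative (b) of Theorem 3.5 must hold. The function $2h-1$ is nonnegative and superharmonic, and it equals $1$ on $E$ apart from a polar set. Hence $2\gamma-1\ge2h-1\ge\omega_E$.

For equality, take $\gamma=(1+\max\{\omega_E,\mathbf 1_E\})/2$ and $h=(1+\omega_E)/2$. These functions differ on $(0,2)$ only on a polar subset of $E$. The sets $\{\gamma>c\}$ are $F_\sigma$ because $\omega_E$ is lower semicontinuous and $E$ is $F_\sigma$. So Theorem 3.5(b) applies. □

**Remark** (1) All our examples satisfy the hypotheses of [2, Theorems 3.2 and 3.3]. Since $f$ is constant in them, they also apply to the iteration of [1]. Thus these convergence theorems cannot be supplemented by an order that is independent of the step size, or even continuous at a single step size.

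(2) The bound $\gamma\le1$ and Lemma 3.1 are forms of the saturation and comparison results for ergodic means [3]. The threshold $1/2$ in Theorem 3.5 has the same origin as in Kato's theorem [12] that $L^c$ and $(L^*)^c$ have the same domain for maximal accretive $L$ and $0\le c<1/2$. Subharmonic dependence on an operator parameter is familiar from Vesentini's theorem on the spectral radius [13]. Polar $F_\sigma$ sets also appear as convergence sets of divergent power series; see [14]. The new results here are the two classifications and their corollaries.

(3) Our classifications concern constant step sizes and linear $S$, $A$ and $M$. We do not claim that the necessary conditions remain valid for nonlinear data.
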